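# On irreducibility of high degree stochastic dominance, with a five-dimensional counterexample to the Helton–Nie conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stochastic dominance constraint can be replaced exactly by finitely many simpler convex constraints with auxiliary variables. We allow all hyperbolicity cones, hence all linear matrix inequalities, and all closed convex cones definable in an o-minimal structure. For every $k\ge7$ we construct a finite benchmark for which each such formulation of dominance of degree $k+1$ contains a non-hyperbolic cone of dimension greater than $k/2$. In particular, no finite system of mean–semideviation, definable expected utility, semidefinite and exponential cone constraints expresses it. If the benchmark probabilities are also variables, the lower bound is $k+1$, for every $k\ge4$. For finite distributions, cones of dimension $k+3$ always suffice. The argument also gives, in each odd dimension $d\ge5$, a convex semialgebraic set that cannot be assembled from hyperbolicity cones and definable closed convex sets of lower dimension. Thus the Helton–Nie conjecture fails in $\mathbb R^5$.

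**Key words.** stochastic dominance – mean–risk models – extended formulations – spectrahedral shadows – hyperbolicity cones

## 1. Introduction

To optimize a random outcome one needs an order that reflects risk aversion and that can be written as a finite model. Stochastic dominance has the first property, and mean–risk models have the second. Ogryczak and Ruszczyński [18] connected the two: dominance of degree $k+1$ implies

$$\mu_X-\bar\delta_X^{(k)}\ge\mu_Y-\bar\delta_Y^{(k)},$$

where $\mu$ is the mean and $\bar\delta^{(k)}$ is the central semideviation of order $k$. Their reason for seeking such conditions was that dominance consists of a continuum of inequalities, with no evident finite description.

A continuum of inequalities may, however, be the projection of a finite system. Second degree dominance over a finite benchmark has a linear programming formulation [5]. For higher degrees, Post and Kopa [19] optimize under a sufficient condition for third degree dominance, and Fang and Post [8] give exact finite tests for a given prospect at low degrees. Lakshmanan, Pichler and Kopa [14] reduce the constraint to test points that depend on the decision. This leaves the question whether dominance of every degree can be reduced to finitely many mean–risk or other standard constraints.

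There is a parallel question in convex geometry. Nemirovski [17] asked whether every convex semialgebraic set is a projection of the solution set of a linear matrix inequality, and Helton and Nie [12] conjectured that it is. Scheiderer proved this in the plane [23] and disproved it in general [22]. Further counterexamples appear in [3,10]. The smallest example in [22] has dimension 14, and we know of no published example of dimension below 11. Other lower bounds [1,9,21] concern formulations whose blocks have bounded size or short chains of faces. To our knowledge, none of these results covers linear matrix inequalities of unrestricted size combined with arbitrary tame cones of small dimension.

We address both questions for this wider class of formulations, defined in Sect. 2. Our results are as follows.

- For $k\ge7$, there is a benchmark with at most $k+4$ values for which every formulation of dominance of degree $k+1$ needs a non-hyperbolic cone of dimension at least $2\lfloor(k+1)/4\rfloor+2$. No bound is placed on the number of cones.
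- For $k\ge4$ and variable benchmark probabilities, the corresponding bound is $2\lfloor k/2\rfloor+2$. Dimension $k+3$ suffices in both cases. By contrast, mean–semideviation constraints of every order need only three-dimensional cones.
- The set

$$\big\{(x,g_0,g_1,g_2,g_3):\ t^4+g_3t^3+g_2t^2+g_1t+g_0\ge\max(0,t-x)^4\ \text{ for all }t\in\mathbb R\big\}\tag{1}$$

has no semidefinite representation. Its analogues in higher dimensions show that the Helton–Nie conjecture cannot be repaired by admitting semialgebraic cones of bounded dimension.

We use the factorization principle of Gouveia, Parrilo and Thomas [11]. The idea of applying generic smoothness to a factorization comes from [22]; see also [10]. Lemma 2 extends a rescaling argument of [4] to hyperbolicity cones. The main new ingredient is a quadratic growth condition along intersecting faces, which dominance violates.

Section 2 introduces the models. Section 3 derives the necessary condition, and Sect. 4 applies it to the Outcome–Risk diagram. Section 5 treats dominance constraints, and Sect. 6 gives the upper bound.

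## 2. Stochastic dominance and conic formulations

Write $s_+=\max(0,s)$, and let $k\ge2$ be an integer. By [18, Proposition 1], dominance of degree $k+1$ can be stated as

$$X\succeq_{(k+1)}Y\quad\Leftrightarrow\quad \mathbb E(t-X)_+^k\le\mathbb E(t-Y)_+^k\quad\text{for all }t\in\mathbb R.$$

Let $X$ take values $x_1,\dots,x_n$ with fixed probabilities $p_i>0$. Let the benchmark $Y$ take fixed values $y_1<\dots<y_m$ with probabilities $q_j\ge0$. We study the sets

$$E=\{(x,q):X\succeq_{(k+1)}Y\},\qquad D=\{x:(x,q)\in E\},$$

where $q$ is fixed in the definition of $D$. The identity

$$s_+^k=\max_{u\ge0}\big[ku^{k-1}s-(k-1)u^k\big]\tag{2}$$

shows that dominance is equivalent to the affine inequalities

$$\Psi_{\tau,u}(x,q)=\sum_jq_j(\tau-y_j)_+^k-\sum_ip_i\big[ku_i^{k-1}(\tau-x_i)-(k-1)u_i^k\big]\ge0\tag{3}$$

for all $\tau\in\mathbb R$ and $u\in\mathbb R^n_+$. Both sets are closed, convex and semialgebraic.

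Fix any o-minimal expansion of the real field. *Definable* will mean definable in it, with real parameters. One may take the semialgebraic sets, or the structure $\mathbb R_{\rm an,exp}$, which also contains the exponential, the logarithm and all real powers. Sets described by first-order formulas in definable sets are definable. We need three further facts [6,7].

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable has one-sided limits in $[-\infty,\infty]$. For each $l$, it is of class $C^l$ outside a finite set.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** A definable set with empty interior is nowhere dense.

A form $h$ of degree $\gamma\ge1$ is *hyperbolic* with respect to $e$ if $h(e)>0$ and, for each $V$, all roots of $s\mapsto h(se-V)$ are real. These roots are the eigenvalues of $V$. The vectors with nonnegative eigenvalues form the *hyperbolicity cone*. This cone is closed and convex, and $h$ is hyperbolic with respect to each of its interior points, with the same cone [20]. The nonnegative half-line, second-order cones and positive semidefinite cones are examples.

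A closed convex cone $\mathcal K$ is *nice* if every linear functional that is nonnegative on a face of $\mathcal K$ agrees on that face with an element of the dual cone $\mathcal K^*$. For semidefinite cones this is elementary. Hyperbolicity cones are amenable [16], and amenable cones are nice [15]. Hence:

- **(H)** Every hyperbolicity cone is nice.

**Definition 1.** A *formulation* of a set $Q\subset\mathbb R^d$ is a representation

$$Q=\{v:\ \exists z\ \ L_i(v,z)\in\mathcal K_i,\ i=1,\dots,N\},$$

where $z$ is a finite-dimensional vector, the maps $L_i$ are affine, and the *blocks* $\mathcal K_i$ are definable closed convex cones. A block is *non-hyperbolic* if it is not a hyperbolicity cone.

A closed convex set in $\mathbb R^d$ is an affine section of a closed convex cone in $\mathbb R^{d+1}$. A definable closed convex constraint in $d$ variables therefore requires one block of dimension at most $d+1$.

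**Proposition 1.** *Let $Z$ take values $z_i$ with fixed probabilities $p_i$. The following constraints on $(z,c)$ have formulations with blocks of dimension at most three:*

(i) $\mathbb E\,U(Z)\ge c$, *where $U$ is definable, concave and upper semicontinuous;*

(ii) $\mu_Z-\lambda\bar\delta_Z^{(\kappa)}\ge c$, *where $\lambda\ge0$, $\kappa\ge1$, and the power $s\mapsto s^\kappa$ is definable.*

*Proof.* For (i) use $s_i\le U(z_i)$ and $\sum p_is_i\ge c$. For (ii) use nonnegative variables $v_i,s_i,s$ with

$$v_i\ge\mu_Z-z_i,\qquad v_i\le s_i^{1/\kappa}s^{1-1/\kappa},\qquad\sum_i p_is_i\le s,\qquad\mu_Z-\lambda s\ge c.$$

□

## 3. Necessary conditions for conic formulations

Fix an integer $r\ge2$ and put

$$I=(-\tfrac12,0),\qquad\Theta=\{\theta\in I^r:\theta_1<\dots<\theta_r\},\qquad T=I\times(0,1).$$

All intervals in this section are open. Let $P_\theta(t)=\prod_{j=1}^r(t-\theta_j)^2$. On $\Theta\times T$ consider the function

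$$f(\theta;t,w)=P_\theta(t)-kw^{k-1}(t-\theta_r)+(k-1)w^k.\tag{4}$$

Its essential property is

$$\lim_{w\downarrow0}w^{1-k}f(\theta;\theta_j,w)=k(\theta_r-\theta_j),\qquad j=1,\dots,r.\tag{5}$$

For $j=r-1$ this limit is linear in the distance between two nodes. We shall see that small or hyperbolic blocks can only contribute quadratically. We begin with three lemmas.

**Lemma 1.** *Let $H$ be a finite-dimensional space of definable functions on an interval. There is a subinterval $J$ on which these functions are $C^{\dim H+2}$ and have the following property. If their restrictions to $J$ form a space of dimension $d$, then every nonzero restriction has fewer than $d$ zeros, counted with multiplicity.*

*Proof.* By (O1), pass to a subinterval on which the functions are smooth enough. Shrink it until the dimension $d$ of the space of restrictions is minimal. A basis $h_1,\dots,h_d$ is then independent on every subinterval.

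Let $W_j$ be the Wronskian of $h_1,\dots,h_j$, with $W_0=1$. If $W_{j-1}$ has no zeros and $W_j\equiv0$ on an interval, then $h_j$ is a linear combination of its predecessors there. This is excluded. We can therefore shrink the interval successively until no $W_j$ has a zero. The assertion is now the Wronskian criterion for extended Chebyshev systems [13, Chapter XI]. □

**Lemma 2.** *Let $\mathcal K$ be a hyperbolicity cone. Suppose that a bounded definable function $\phi$ on $\Theta\times T$ is a pointwise limit of functions $\langle A_\nu(\theta),B_\nu(\omega)\rangle$, with $A_\nu(\theta)\in\mathcal K$ and $B_\nu(\omega)\in\mathcal K^*$. Then*

$$\phi(\theta;\omega)=\langle A(\theta),B(\omega)\rangle,$$

*where $A$ is a bounded map into a hyperbolicity cone $\mathcal K'$ and $B$ is a definable map into $(\mathcal K')^*$.*

*Proof.* Elements of $\mathcal K^*$ annihilate the lineality space of $\mathcal K$. Projecting along that space, we may assume that $\mathcal K$ is pointed. Let $h$ be its form, of degree $\gamma$, and let $\phi\le C$.

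Fix nonempty finite sets $\Theta'\subset\Theta$, $T'\subset T$ and a number $\varepsilon\in(0,1)$. Take $\nu$ large and add a small interior vector to each $A_\nu(\theta)$. This gives $A(\theta)\in\operatorname{int}\mathcal K$ and $B(\omega)\in\mathcal K^*$ with

$$|\langle A(\theta),B(\omega)\rangle-\phi(\theta;\omega)|\le\varepsilon\quad\text{on }\Theta'\times T'.\tag{6}$$

Let $e$ maximize $h$ on the convex hull of $A(\Theta')$, and take eigenvalues with respect to $e$. The sum of the squared eigenvalues of $V$ is a quadratic form in $V$. It is positive definite because $\mathcal K$ is pointed. Denote it by $\|V\|^2$.

The optimality of $e$ gives $Dh(e)[A(\theta)]\le Dh(e)[e]=\gamma h(e)$. Thus the eigenvalues of $A(\theta)$, which are nonnegative, sum to at most $\gamma$. Hence $\|A(\theta)\|\le\gamma$. The unit ball centered at $e$ lies in $\mathcal K$, so the dual norm of $B(\omega)$ is at most $\langle e,B(\omega)\rangle\le C+1$.

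Choose coordinates in which $\|\cdot\|$ is the Euclidean norm and $e=(\sqrt\gamma,0,\dots,0)$. Scale $h$ so that $h(e)=1$. Then $|h(V)|\le\|V\|^\gamma$. The forms hyperbolic with respect to $e$ that satisfy these two conditions constitute a compact set.

The condition that $A$ belongs to the cone of $h$ is closed in $(h,A)$, by continuity of roots. The condition that $B$ belongs to its dual is closed in $(h,B)$, because each interior point of the cone lies in the cones of all nearby forms.

We have thus obtained nonempty closed subsets of one compact product space, indexed by $(\Theta',T',\varepsilon)$ and having the finite intersection property. A common point gives a cone $\mathcal K'$ and bounded maps $A,B$ that satisfy (6) everywhere with $\varepsilon=0$.

Finally, choose finitely many $\theta^l$ such that the vectors $A(\theta^l)$ span the linear hull of $A(\Theta)$. By (O2), replace $B(\omega)$ by a definable solution of

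$$B\in(\mathcal K')^*,\qquad\langle A(\theta^l),B\rangle=\phi(\theta^l;\omega)\quad\text{for all }l.$$

This changes none of the products $\langle A(\theta),B(\omega)\rangle$. □

Call a function $\phi$ on $\Theta\times T$ *regular* if $\phi(\theta;t,w)=\langle A(\theta),B(t,w)\rangle$, where $A$ is a bounded map into a definable closed convex cone $\mathcal K$, $B$ is a definable map into $\mathcal K^*$, and one of the following holds:

(a) $\mathcal K$ is nice;

(b) $\dim\mathcal K\le2r+1$ and $A$ is definable.

By (O1), a regular function has limits

$$\phi^\circ(\theta,t)=\lim_{w\downarrow0}w^{1-k}\phi(\theta;t,w)\in[0,\infty].$$

**Lemma 3.** *Let $\phi$ be regular. Suppose that, for all $\theta\in\Theta$, the numbers $\phi^\circ(\theta,\theta_j)$, $j=1,\dots,r$, are finite and $\phi^\circ(\theta,\theta_r)=0$. Then every subinterval of $I$ contains an interval $J$ such that, for some constant $C$,*

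$$\phi^\circ(\theta,\theta_{r-1})\le C(\theta_r-\theta_{r-1})^2\tag{7}$$

*for all $\theta\in\Theta\cap J^r$ outside a nowhere dense set.*

*Proof.* For $V\in\mathcal K$ define

$$\ell_t(V)=\lim_{w\downarrow0}w^{1-k}\langle V,B(t,w)\rangle,\qquad\mathcal F_t=\{V\in\mathcal K:\ell_t(V)<\infty\}.$$

The function $\ell_t$ is nonnegative, additive and positively homogeneous. Therefore $\mathcal F_t$ is a face of $\mathcal K$, and $\ell_t$ extends from $\mathcal F_t$ to a linear functional on its span. These objects are definable in $t$. Our assumptions say that

$$A(\theta)\in\mathcal F_{\theta_1}\cap\dots\cap\mathcal F_{\theta_r},\qquad\ell_{\theta_r}(A(\theta))=0.\tag{8}$$

*Case (a).* By niceness and (O2), there is a definable map $M(t)\in\mathcal K^*$ that agrees with $\ell_t$ on $\mathcal F_t$. Choose $J$ so that $M$ is $C^2$ on a neighborhood of its closure.

For $\theta\in\Theta\cap J^r$, the function $t\mapsto\langle A(\theta),M(t)\rangle$ is nonnegative and vanishes at $\theta_r$. Its derivative therefore vanishes at $\theta_r$ as well. Its second derivative is bounded uniformly in $\theta$, and its value at $\theta_{r-1}$ is $\phi^\circ(\theta,\theta_{r-1})$. Taylor's formula gives (7).

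*Case (b).* Choose a subinterval $J$ and a face $\mathcal G$ of $\mathcal K$ containing $A(\Theta\cap J^r)$, with $\dim\mathcal G$ as small as possible. This minimality persists when $J$ is shrunk. Put $\mathcal G_t=\mathcal G\cap\mathcal F_t$. By (O1), we may assume that $\mathcal G_t=\mathcal G$ either for all $t\in J$ or for none.

In the first situation $\ell_t$ is represented on $\mathcal G$ by a definable vector $M(t)\in\operatorname{span}\mathcal G$ and is nonnegative there. The argument of Case (a) applies.

In the second situation $\mathcal G_t$ is a proper face of $\mathcal G$. Select definably a nonzero vector $\nu(t)\in\operatorname{span}\mathcal G$ that is nonnegative on $\mathcal G$ and vanishes on $\mathcal G_t$. Apply Lemma 1 to

$$H=\{\langle V,\nu(\cdot)\rangle:V\in\operatorname{span}\mathcal G\},$$

and from now on regard $H$ as a space of functions on the resulting interval $J$.

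By (8), the function associated with $A(\theta)$ is nonnegative and has $r$ zeros, each of multiplicity at least two. If $\dim H\le2r$, it vanishes identically. All these $A(\theta)$ then lie in a proper face of $\mathcal G$, contrary to minimality. Hence $\dim H=\dim\mathcal G=2r+1$, and we may identify vectors with their functions. By Lemma 1, any $2r+1$ or fewer Hermite interpolation conditions on $H$ are independent.

Shrink $J$ once more, so that $\ell_t$ vanishes identically on $\mathcal G_t$ either for all $t\in J$ or for none. If it does for all $t$, the left side of (7) is zero. Otherwise we claim that

$$\mathcal N=\{\theta\in\Theta\cap J^r:A(\theta)\ne0\}$$

has empty interior. By (O3), this will prove (7) outside a nowhere dense set.

Suppose that $\theta$ is an interior point of $\mathcal N$. For $j<r$, let $H_j$ be the three-dimensional space of functions in $H$ with double zeros at all $\theta_l$, $l\ne j$. Moving only $\theta_j$, to three distinct nearby positions, gives three nonzero nonnegative functions $A(\theta')\in H_j$. By Lemma 1, each of them is positive at the other two positions.

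These three functions are linearly independent. Indeed, a linear relation would express one of them as a nonnegative combination of the other two, and evaluation at its own moved node excludes this. Thus they span $H_j$.

By Hermite interpolation, $H_1+\dots+H_{r-1}$ is the whole space of functions in $H$ with a double zero at $\theta_r$. This space contains $\mathcal G_{\theta_r}$. We have shown that it is spanned by vectors $A(\theta')$ with $\theta'_r=\theta_r$. By (8), $\ell_{\theta_r}$ vanishes on all of these, and hence on $\mathcal G_{\theta_r}$. This contradiction proves the claim. □

The lemmas combine into the following lower bound.

**Theorem 1.** *Let $k,r\ge2$ and $Q\subset\mathbb R^d$. Suppose that there are semialgebraic families of points $v(\theta,\lambda)\in Q$ and of affine functions $\psi_{t,w,\lambda}$ nonnegative on $Q$, defined for small $\lambda>0$, such that*

$$\lim_{\lambda\downarrow0}\psi_{t,w,\lambda}\big(v(\theta,\lambda)\big)=f(\theta;t,w)\quad\text{on }\Theta\times T.\tag{9}$$

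*Then every formulation of $Q$ contains a non-hyperbolic block of dimension at least $2r+2$.*

*Proof.* Suppose that every block of some formulation is a hyperbolicity cone or has dimension at most $2r+1$. Let $\mathcal Z$ be the set of its feasible pairs $(v,z)$. Let $\mathcal R_i$ be the smallest face of $\mathcal K_i$ containing $L_i(\mathcal Z)$.

A relative interior point of $\mathcal Z$ is mapped by each $L_i$ into the relative interior of $\mathcal R_i$. Thus Slater's condition holds on the affine space where $L_i\in\operatorname{span}\mathcal R_i$ for all $i$. By conic duality [2], every affine function $\psi\ge0$ on $Q$ has a representation

$$\psi(v)=c+\sum_{i=1}^N\langle L_i(v,z),B_i\rangle\quad\text{for }(v,z)\in\mathcal Z,\qquad c\ge0,\quad B_i\in\mathcal R_i^*.$$

By (O2), choose a feasible $z$ for $v(\theta,\lambda)$, and multipliers for $\psi_{t,w,\lambda}$, definably in the parameters. Each summand is then a nonnegative definable function of $(\theta,t,w,\lambda)$. Letting $\lambda\downarrow0$ and using (O1), we obtain

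$$f=\phi_0+\phi_1+\dots+\phi_N,$$

where $\phi_0$ comes from $c$. The functions $\phi_i$ are definable and nonnegative, and they are bounded because $f$ is.

We check that each $\phi_i$ is regular. If $\mathcal K_i$ is a hyperbolicity cone, (H) lets us replace $B_i$ by an element of $\mathcal K_i^*$ without changing the summand. Lemma 2 and (H) then give alternative (a).

Otherwise, and also for $i=0$, the matrix $[\phi_i(\theta;\omega)]$ has rank at most $2r+1$, because vanishing of minors is preserved by pointwise limits. Choose a basis $\phi_i(\cdot\,;\omega_l)$ of its columns. Let $A(\theta)=(\phi_i(\theta;\omega_l))_l$, and let $B(\omega)$ be the coordinate vector of the column $\omega$. Both maps are definable, and $A$ is bounded. Alternative (b) holds with

$$\mathcal K=\{V:\langle V,B(\omega)\rangle\ge0\text{ for all }\omega\in T\}.$$

By (5),

$$\sum_{i=0}^N\phi_i^\circ(\theta,\theta_j)=k(\theta_r-\theta_j).$$

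All terms are nonnegative, so each $\phi_i$ satisfies the assumptions of Lemma 3. Apply that lemma successively on nested intervals. We obtain an interval $J$ and a constant $C$ such that

$$k(\theta_r-\theta_{r-1})\le C(\theta_r-\theta_{r-1})^2$$

on a dense subset of $\Theta\cap J^r$. This is false when $\theta_r-\theta_{r-1}$ is small. □

## 4. The Outcome–Risk diagram

The Outcome–Risk diagram of [18] represents dominance by the position of one graph below another. For a sure outcome $x$, the graph is, up to normalization, that of $(t-x)_+^k$. For a finite benchmark it consists of polynomial arcs. The simplest set suggested by this picture is

$$C_r=\Big\{(x,g_0,\dots,g_{2r-1}):\ g(t)=t^{2r}+\sum_{j<2r}g_jt^j\ge(t-x)_+^{2r}\ \text{ for all }t\in\mathbb R\Big\}.$$

It is a closed convex semialgebraic subset of $\mathbb R^{2r+1}$, so it has a formulation with a single block of dimension $2r+2$. No smaller dimension will do.

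**Theorem 2.** *Let $r\ge2$. Every formulation of $C_r$ contains a non-hyperbolic block of dimension at least $2r+2$. The same holds for the intersection of $C_r$ with a sufficiently large cube centered at the origin.*

*Proof.* Take $k=2r$. We have $P_\theta\ge0$, and $P_\theta(t)\ge(t-\theta_r)^{2r}$ for $t\ge\theta_r$. Thus the points $(\theta_r,P_\theta)$ belong to $C_r$, and they form a bounded set. By (2), the affine functions

$$\psi_{t,w}(x,g)=g(t)-kw^{k-1}(t-x)+(k-1)w^k$$

are nonnegative on $C_r$. Their values at these points are exactly (4). Theorem 1 applies, with families independent of $\lambda$. □

**Corollary 1.** *The set (1) has no semidefinite representation, and the Helton–Nie conjecture fails for a compact subset of $\mathbb R^5$.*

**Corollary 2.** *For every $d$ there is a compact convex semialgebraic set that has no formulation by hyperbolicity cones and definable cones of dimension at most $d$.*

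The obstruction is visible in the diagram. Where the graph of $g$ touches the horizontal axis, say at $t$, we must have $x\ge t$. A bounded semidefinite formulation would extend the slack $x-t$ from the touching points to a nonnegative function of $t$, uniformly smooth on some interval.

Now let $g$ touch the axis at both $x$ and $x-\varepsilon$. The extended function vanishes at the first point, so it is $O(\varepsilon^2)$ at the second. Yet its value there must be $\varepsilon$.

## 5. Dominance constraints and mean–risk models

To pass from the diagram to actual distributions, we must produce $P_\theta$ as a difference of two shortfall functions. We start from

$$S(t)=\sum_{\sigma\in\{0,1/2\}}\ \sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}(t+k+3-j-\sigma)_+^k.$$

This is $k!$ times a sum of two cardinal B-splines. It is positive on $(-k-3,-\tfrac32)$ and zero elsewhere. Separating the signs, write

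$$S(t)=\sum_l\beta_l(t-b_l)_+^k-\sum_i\alpha_i(t-a_i)_+^k.$$

The weights are positive integers with $\sum\alpha_i=\sum\beta_l=2^{k+1}$. All knots are distinct. There are $k+1$ or $k+2$ knots $a_i$, and $k+2$ or $k+3$ knots $b_l$. Since $S$ vanishes for large $t$,

$$\sum_l\beta_l(t-b_l)^k=\sum_i\alpha_i(t-a_i)^k.\tag{10}$$

Let $2r\le k$. Put $\chi=1$ if $2r=k$, and $\chi=0$ otherwise. Denote the unit mass at $x$ by $\delta_x$.

**Lemma 4.** *There is $\varepsilon\in(0,\frac14)$, depending only on $k$, with the following property. Let $\eta>0$, $0<\lambda\le1$ and $\theta\in\Theta$. Suppose that $a',\beta'$ differ from $a,\beta$ by less than $\varepsilon$ in each coordinate, and that*

$$\sum_l\beta'_l(t-b_l)^k-\sum_i\alpha_i(t-a_i')^k=\eta\lambda^kP_\theta(t/\lambda)\tag{11}$$

*as polynomials. Then the measures*

$$\sum_i\alpha_i\delta_{a_i'}+\eta\,\delta_{\lambda\theta_r}+\eta(2^k-1+\chi)\,\delta_1\qquad\text{and}\qquad\sum_l\beta'_l\delta_{b_l}+2^k\eta\,\delta_0\tag{12}$$

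*both have mass $W=2^{k+1}+\eta(2^k+\chi)$. After division by $W$, the first dominates the second in degree $k+1$.*

*Proof.* Equality of the masses follows by comparing coefficients of $t^k$ in (11). Let $\widetilde S$ be the function $S$ with $a,\beta$ replaced by $a',\beta'$. We first show that

$$\widetilde S\ge0\ \text{ on }\mathbb R,\qquad\widetilde S(t)=\eta\lambda^kP_\theta(t/\lambda)\ \text{ for }t\ge-1.\tag{13}$$

For $t\le-k-\frac{11}4$ only positive terms are present. On $[-k-\frac{11}4,-\frac74]$ the function $S$ is strictly positive, and so is $\widetilde S$ if $\varepsilon$ is small.

For $t\ge-\frac74$, all knots except possibly the last lie to the left of $t$. The last knot $\zeta$ satisfies $\zeta<-1$ and has coefficient $(-1)^{k+1}c$ with $c>0$. Hence

$$\widetilde S(t)=\eta\lambda^kP_\theta(t/\lambda)+c(\zeta-t)_+^k.$$

This proves (13).

The dominance inequality to be established is

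$$\widetilde S(t)+\eta R(t)-\eta\chi(t-1)_+^k\ge0,$$

where

$$R(t)=2^kt_+^k-(t-\lambda\theta_r)_+^k-(2^k-1)(t-1)_+^k.$$

For $t\le\lambda\theta_r$ it follows from (13). For $\lambda\theta_r\le t\le\lambda/2$ we have $0\le t/\lambda-\theta_r\le1$, and so

$$\widetilde S(t)\ge\eta\lambda^k(t/\lambda-\theta_r)^{2r}\ge\eta(t-\lambda\theta_r)^k\ge-\eta R(t).$$

For $t\ge\lambda/2$ we use the bound $(1+s)^k\le1+(2^k-1)s$ for $s\in[0,1]$. It gives

$$(t-\lambda\theta_r)^k-t^k\le(2^k-1)\tfrac\lambda2\,t^{k-1}\le(2^k-1)\big[t^k-(t-1)_+^k\big].$$

Thus $R(t)\ge0$ in this range, while $\widetilde S(t)\ge\eta\chi t^k$ by (13). □

**Theorem 3.**

(i) *Let $k\ge7$. There are rational data $p,y,q$, with $n,m\le k+4$, such that every formulation of $D$ contains a non-hyperbolic block of dimension at least $2\lfloor(k+1)/4\rfloor+2$. There is also such an instance in which $X$ and $Y$ are defined on $3\cdot2^k$ equally likely scenarios.*

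(ii) *Let $k\ge4$. There are rational data $p,y$, with $n,m\le k+4$, such that every formulation of $E$ contains a non-hyperbolic block of dimension at least $2\lfloor k/2\rfloor+2$.*

*Proof.* In both parts, $p$ consists of the normalized weights of the first measure in (12). The benchmark values are the $b_l$ and $0$.

Let $a^0$ be a reference vector within $\varepsilon$ of $a$. For $(t,w)\in T$, take $\tau=\lambda t$ in (3) and choose the multipliers as follows:

- $u_i=\lambda t-a_i^0>0$ for the scenario placed at $a_i'$;
- $u=\lambda w$ for the scenario placed at $\lambda\theta_r$;
- $u=0$ for the scenario placed at $1$.

For bounded $s,u\ge0$, the expression $ku^{k-1}s-(k-1)u^k$ differs from $s^k$ by $O((s-u)^2)$. By (11), the value of (3) at the pair (12) therefore satisfies

$$\frac{W}{\eta\lambda^k}\,\Psi_{\tau,u}=f(\theta;t,w)+O\!\left(\frac{\|a'-a^0\|^2}{\eta\lambda^k}\right).\tag{14}$$

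(i) Put $r=\lfloor(k+1)/4\rfloor\ge2$, $\eta=1$ and $\beta'=\beta$. Then $\chi=0$, and the probabilities and the benchmark are independent of $\theta$ and $\lambda$.

By (10), the left side of (11) is a polynomial of degree at most $k-1$, which is zero for $a'=a$. Its partial derivatives with respect to the $a_i'$ at that point are $k\alpha_i(t-a_i)^{k-1}$. Any $k$ of them form a basis of the polynomials of degree at most $k-1$. The right side of (11) equals

$$\lambda^{k-2r}\prod_{j=1}^r(t-\lambda\theta_j)^2,$$

whose coefficients tend to zero with $\lambda$.

Keep all but $k$ coordinates of $a'$ fixed. For small $\lambda$ and all $\theta\in[-\frac12,0]^r$, the inverse function theorem gives a semialgebraic solution $a'(\theta,\lambda)$ of (11) near $a$. By Lemma 4, it defines a point of $D$ for every $\theta\in\Theta$.

Choose $a^0=a'(0,\lambda)$, so that the inequality (3) does not depend on $\theta$. The local inverse is Lipschitz, whence

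$$\|a'(\theta,\lambda)-a^0\|=O(\lambda^{k-2r+1}).$$

The error in (14) is $O(\lambda^{k-4r+2})$. It tends to zero because $k\ge4r-1$. Thus (9) holds, and Theorem 1 applies.

All weights in (12) are now integers, and their sum is $3\cdot2^k$. Split each atom into scenarios of unit weight. The original set $D$ is a linear section of the resulting dominance set, so the lower bound passes to that set.

(ii) Put $r=\lfloor k/2\rfloor$, $\lambda=1$ and $a'=a^0=a$. The polynomials $(t-b_l)^k$ span all polynomials of degree at most $k$. Hence (11) has a solution $\beta'$ that depends affinely on the coefficients of $\eta P_\theta$ and equals $\beta$ when these are zero.

Fix a rational $\eta>0$ so small that $\beta'$ is within $\varepsilon$ of $\beta$ for all $\theta$. Lemma 4 gives points of $E$ with fixed $p$ and $y$. Equation (14) holds with no error, so Theorem 1 applies again. □

Both lower bounds are at least six. Together with Proposition 1, this gives the following conclusion.

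**Corollary 3.** *Neither set in Theorem 3 is the projection of the solution set of a finite system consisting of:*

- *linear, semidefinite, hyperbolicity, exponential and power cone constraints;*
- *mean–semideviation and expected utility constraints as in Proposition 1;*
- *closed convex constraints in at most four real arguments.*

*The arguments of the constraints may be arbitrary affine functions of the original and auxiliary variables. All constraints are assumed definable in one o-minimal structure.*

## 6. Sufficient dimension of the blocks

The required dimension grows with the degree, but not with the number of scenarios. To show this, we separate the scenarios by the classical quadrature argument of Markov and Krein [13].

**Lemma 5.** *Let $k\ge2$, and let $J$ be a nondegenerate compact interval or a half-line $[y,\infty)$. Suppose that a polynomial $G$ of degree at most $k$ satisfies $G(t)\ge\sum_ip_i(t-x_i)_+^k$ on $J$. Then $G=\sum_ip_ig_i$, where each $g_i$ has degree at most $k$ and $g_i(t)\ge(t-x_i)_+^k$ on $J$.*

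*Proof.* A compact interval can be mapped affinely to $[0,1]$. For a half-line, substitute $t=y+s/(1-s)$ and multiply by $(1-s)^k$. In either case $p_i(t-x_i)_+^k$ becomes a nonnegative function $S_i$ on $[0,1]$ that is a polynomial of degree at most $k$ or a positive multiple of some $(s-\xi)_+^k$. Its divided differences of order $k+1$ are nonnegative. We keep the name $G$ for the transformed polynomial.

Let $\mathcal M_i$ be the set of polynomial majorants of $S_i$ of degree at most $k$, and let $\mathcal M=\sum_i\mathcal M_i$. This convex set is closed, because nonnegative polynomials with a bounded sum are bounded.

If $G\notin\mathcal M$, there is a linear functional $\Lambda$ with $\Lambda(G)<\inf_{\mathcal M}\Lambda$. It is nonnegative on polynomials that are nonnegative on $[0,1]$. Adding a small multiple of the integral makes it strictly positive and preserves the strict inequality.

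Such a functional is given, in degrees at most $k$, by a Radau or Lobatto quadrature with positive weights [13, Chapter II]. Its nodes are $1$, $\lfloor k/2\rfloor$ interior points, and also $0$ if $k$ is odd.

Let $h_i$ interpolate $S_i$ at these nodes, with the interior nodes doubled. The monic nodal polynomial is nonpositive on $[0,1]$, so the interpolation remainder formula gives $h_i\ge S_i$. Thus $\sum h_i\in\mathcal M$. At the nodes, $\sum h_i=\sum S_i\le G$. Hence $\Lambda(\sum h_i)\le\Lambda(G)$, a contradiction. □

**Theorem 4.** *For every $k\ge2$ and all finite data, both $D$ and $E$ have formulations consisting of linear constraints and $nm$ semialgebraic blocks of dimension at most $k+3$.*

*Proof.* Dominance on $(-\infty,y_1]$ means that $x_i\ge y_1$ for all $i$. Let $J_j=[y_j,y_{j+1}]$ for $j<m$, and $J_m=[y_m,\infty)$. By Lemma 5, dominance on $J_j$ is equivalent to the existence of polynomials $g_{ij}$ of degree at most $k$ with

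$$\sum_ip_ig_{ij}(t)=\sum_{l\le j}q_l(t-y_l)^k,\qquad g_{ij}(t)\ge(t-x_i)_+^k\ \text{ on }J_j.$$

The equation is linear in $q$ and the coefficients. Each inequality defines a closed convex semialgebraic set of pairs $(x_i,g_{ij})\in\mathbb R^{k+2}$. □

## 7. Conclusions

For high degrees, the difference between stochastic dominance and mean–risk models cannot be removed by auxiliary variables. Mean–semideviation constraints of every order decompose into three-dimensional cones. Dominance of degree $k+1\ge8$ over a suitable fixed benchmark needs a block of dimension proportional to $k$ in every definable formulation, even when all hyperbolicity cones are available without restriction. With variable benchmark probabilities and $k\ge4$, the worst-case dimension lies between $k+1$ and $k+3$.

These results concern exact formulations. They do not exclude good approximations or efficient cutting plane methods. We have not settled the case of a fixed benchmark in degrees five, six and seven, where the error estimate in (14) no longer tends to zero. Our argument also gives no counterexample to the Helton–Nie conjecture in dimension below five.

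## References

1. Averkov, G. (2019): Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151
2. Ben-Tal, A., Nemirovski, A. (2001): Lectures on Modern Convex Optimization. SIAM, Philadelphia
3. Bodirsky, M., Kummer, M., Thom, A. (2022): Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
4. Briët, J., Dadush, D., Pokutta, S. (2015): On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199
5. Dentcheva, D., Ruszczyński, A. (2003): Optimization with stochastic dominance constraints. SIAM J. Optim. **14**, 548–566
6. van den Dries, L. (1998): Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge
7. van den Dries, L., Miller, C. (1996): Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540
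8. Fang, Y., Post, T. (2017): Higher-degree stochastic dominance optimality and efficiency. Eur. J. Oper. Res. **261**, 984–993
9. Fawzi, H. (2019): On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118
10. Fawzi, H. (2021): The set of separable states has no finite semidefinite representation except in dimension 3×2. Commun. Math. Phys. **386**, 1319–1335
11. Gouveia, J., Parrilo, P.A., Thomas, R.R. (2013): Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264
12. Helton, J.W., Nie, J. (2009): Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. **20**, 759–791
13. Karlin, S., Studden, W.J. (1966): Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York
14. Lakshmanan, R., Pichler, A., Kopa, M. (2025): Higher-order stochastic dominance constraints in optimization. arXiv:2501.14565
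15. Lourenço, B.F. (2021): Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48
16. Lourenço, B.F., Roshchina, V., Saunderson, J. (2024): Hyperbolicity cones are amenable. Math. Program. **204**, 753–764
17. Nemirovski, A. (2007): Advances in convex optimization: conic programming. In: Proceedings of the International Congress of Mathematicians, Madrid 2006, Vol. I, 413–444. EMS, Zürich
18. Ogryczak, W., Ruszczyński, A. (2001): On consistency of stochastic dominance and mean–semideviation models. Math. Program. **89**, 217–232
19. Post, T., Kopa, M. (2017): Portfolio choice based on third-degree stochastic dominance. Manage. Sci. **63**, 3381–3392
20. Renegar, J. (2006): Hyperbolic programs, and their derivative relaxations. Found. Comput. Math. **6**, 59–79
21. Saunderson, J. (2020): Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047
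22. Scheiderer, C. (2018): Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44
23. Scheiderer, C. (2018): Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. **2**, 1–25
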